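\documentclass{article}

\usepackage[a4paper, margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathcal M}

\title{Minimal representations of random mixtures in Bayes Hilbert spaces:\\ a direct proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the minimal representation theorem of Patan\`e, Greven and Menafoglio: if a tight random mixture has a representation whose vertices lie in its support, then this representation is the unique maximiser of the total variance of the proportions. The original proof first obtains a maximiser through compactness and Wasserstein continuity, and then identifies it. We instead compare the candidate directly with every competitor, which gives existence and uniqueness together in a few lines. The argument needs neither the continuity of the total variance nor a finite-dimensional space of vertices. We also observe that, once the vertices lie in the support, tightness is necessary for the conclusion as well as sufficient.
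\end{abstract}

\noindent\textbf{Keywords:} Mixture models, Identifiability, Convex geometry, Pure pixel assumption

\section{Introduction}
\label{intro}

When the data are densities, such as the normalised spectra of the pixels of an image, it is often useful to describe each observation as a blend of a few fixed components. These components are the vertices of a simplex that contains the data. Since many simplices contain the same data, the components can be interpreted only after a criterion has singled out one of them.

Patan\`e, Greven and Menafoglio \citep{PGM} study this question for random mixtures in the \textit{Bayes Hilbert space} \citep{BEP}. Their criterion favours the simplex in which the random proportions have the largest total variance. Their main theorem \citep[Theorem~1]{PGM} states that, under a \textit{tightness} condition, a simplex that contains the support of the mixture and has its vertices in that support is the unique optimum. The proof, which is the only one we know of, has two stages. In the first, the admissible tuples of vertices are shown to form a closed set, and the law of the proportions is shown to depend continuously on the vertices in the Wasserstein distance. With the further assumption that the covariance is continuous in this law, a maximising sequence then yields an optimum \citep[Propositions~4, 5 and~7]{PGM}. In the second stage, this optimum is identified.

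In this work, we show that the whole first stage can be removed, with nothing put in its place. The hypotheses already supply a candidate simplex, and it is contained in every competitor. Tightness supplies a reference simplex: one of its two conditions rules out the competitors inside the reference simplex, and the other rules out all the remaining ones.

The geometric ingredient is well known. In hyperspectral unmixing, Craig \citep{Craig} proposed choosing the enclosing simplex of least volume, and Chan et al.\ \citep{Chan} proved that this recovers the true vertices when they occur among the observations; see \citep{Lin} for an account and for weaker conditions. At the level of distributions, vertices are recovered as extreme points of the convex hull of the support in, for instance, \citep[Section~4.2]{Wu} and \citep[Theorem~3]{Bonnet}. The closest argument to ours is the second stage of the proof in \citep{PGM}, which applies the same inclusion and the same two conditions to a simplex already known to be optimal. Our contribution is the observation that the comparison can be made for an arbitrary simplex, so that it also proves existence.

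Section~\ref{sec:theory} recalls the ambient space, and Section~\ref{sec:mixtures} defines random mixtures and their representations. Section~\ref{sec:ident} states the theorem and its converse. Complete proofs, which invoke no result of \citep{PGM}, are in Appendix~\ref{app:proofs}.

\section{Theoretical background}
\label{sec:theory}

Let $I\subset\mathbb R$ be a compact interval. The Bayes Hilbert space $B^2(I)$ of \citep{BEP} consists of the positive functions on $I$ with square-integrable logarithm, where functions that are proportional almost everywhere are identified. The sum $f\oplus g$ is the class of $fg$, the scalar multiple $\alpha\odot f$ is the class of $f^\alpha$, and the norm of $f$ is the $L^2(I)$ norm of $\log f-|I|^{-1}\int_I\log f$. We use only the fact that this is a real normed space. Everything below therefore holds in any such space, and in particular in any Hilbert space.

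Proportions take values in the simplex
\[
S^m=\Big\{\boldsymbol p\in\mathbb R^m:\ p_j\ge 0\ \text{for all } j,\ \sum_{j=1}^m p_j=1\Big\},
\]
a compact convex set whose extreme points are the standard basis vectors of $\mathbb R^m$.

\section{Bayes Hilbert mixtures}
\label{sec:mixtures}

The definitions in this section and the next are taken from \citep{PGM}. Fix the number $m$ of vertices and a linear subspace $\mathcal H\subseteq B^2(I)$ in which they must lie. In \citep{PGM} this subspace is finite-dimensional; here it is arbitrary. The convex hull of $h=(h_1,\dots,h_m)\in\mathcal H^m$ is
\[
\M(h)=\Big\{\bigoplus_{j=1}^m p_j\odot h_j:\ \boldsymbol p\in S^m\Big\}.
\]

\begin{definition}[Random mixture and representations]
\label{def:mix}
For a random element $G$ of $B^2(I)$, let $\mathcal H^m_G$ be the set of linearly independent tuples $h\in\mathcal H^m$ such that $\mathbb P(G\in\M(h))=1$. The hulls of these tuples are called \emph{valid}, and $G$ is a \emph{random mixture} if it has a valid hull. A \emph{representation} of $G$ is a pair $(h,D)$, with $h\in\mathcal H^m_G$ and $D$ a probability distribution on $S^m$, such that
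\[
G\stackrel{d}{=}\bigoplus_{j=1}^m p_j\odot h_j\qquad\text{for }\boldsymbol p\sim D.
\]
We write $\mathcal C_G$ for the set of representations, taken up to a simultaneous relabelling of vertices and proportions.
\end{definition}

\section{Identifiability of the minimal representation}
\label{sec:ident}

\paragraph{Partial identifiability}
Each $h\in\mathcal H^m_G$ occurs in exactly one representation, whose distribution of proportions is denoted by $\phi_G(h)$. Moreover, $\M(h)$ determines $h$ up to relabelling. Both facts are elementary (Proposition~\ref{prop:hull}, Appendix~\ref{app:partial}), and they allow us to identify the elements of $\mathcal C_G$ with the valid hulls.

\paragraph{Minimal representation}
Fix a coordinate map $\psi$ from proportions to $\mathbb R^{m-1}$, for example the isometric log-ratio transformation \citep{Egozcue}. The \emph{total variance} of a valid hull $\M=\M(h)$ is
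\[
\tau(\M)=\operatorname{tr}(\Sigma_p),\qquad \Sigma_p=\operatorname{Cov}\big(\psi(\boldsymbol p)\big),\quad \boldsymbol p\sim\phi_G(h).
\]
As in \citep{PGM}, $\psi$ is understood to be such that $\tau$ is a well-defined function on $\mathcal C_G$. The order $<_G$ is given by
\[
\M<_G\M'\iff\tau(\M)>\tau(\M').
\]
An element $\M$ is \emph{minimal} if there is no $\M'$ with $\M'<_G\M$, that is, if $\M$ maximises $\tau$. The theorem has two hypotheses.

\begin{definition}[Tightness, {\citep[Definition~4.1]{PGM}}]
\label{def:tight}
A random mixture is \emph{tight} if it has a valid hull $\M_0$ such that, for all valid hulls $\M$ and $\M'$,
\begin{itemize}
\item[(T1)] $\tau(\M)\ge\tau(\M_0)$ implies $\M\subseteq\M_0$;
\item[(T2)] $\M'\subsetneq\M\subseteq\M_0$ implies $\tau(\M')>\tau(\M)$.
\end{itemize}
\end{definition}

\begin{definition}[Probabilistic Pure Pixel assumption, {\citep[Definition~4.2]{PGM}}]
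\label{def:3P}
A random mixture $G$ satisfies \emph{3P}, with vertices $h^*\in\mathcal H^m_G$, if each $h^*_j$ lies in $\operatorname{supp}(G)$. This means that $\mathbb P(G\in U)>0$ for every open set $U$ containing some $h^*_j$. We write $\M^*=\M(h^*)$.
\end{definition}

\begin{theorem}[Minimal representation]
\label{thm:main}
Let $G$ be a tight random mixture satisfying 3P with vertices $h^*$. Then
\begin{equation}
\label{eq:main}
\tau(\M)<\tau(\M^*)\qquad\text{for every valid hull }\M\neq\M^*.
\end{equation}
Consequently, the class of $(h^*,\phi_G(h^*))$ is a minimal element of $(\mathcal C_G,<_G)$, and it is the only one.
\end{theorem}

The proof (Appendix~\ref{app:minimal}) notes that every valid hull contains $\M^*$. It then obtains \eqref{eq:main} from (T2) when $\M\subseteq\M_0$, and from (T1) otherwise.

\begin{remark}[Comparison of the hypotheses]
\label{rem:hyp}
Theorem~\ref{thm:main} contains \citep[Theorem~1]{PGM}, where it is also assumed that $\dim\mathcal H<\infty$, that $\Sigma_p$ is finite and continuous for the Wasserstein distance, and that $G$ is non-degenerate, meaning that the affine hull of $\operatorname{supp}(G)$ has dimension $m-1$. None of these is used here. Non-degeneracy in fact follows from 3P, because $\{h^*_1,\dots,h^*_m\}\subseteq\operatorname{supp}(G)\subseteq\M^*$. Moreover, the proof applies unchanged to any function $\tau$ from $\mathcal C_G$ to a totally ordered set that satisfies (T1) and (T2).
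\end{remark}

Under 3P, the tightness assumption cannot be weakened.

\begin{corollary}[Necessity of tightness]
\label{cor:converse}
Let $G$ satisfy 3P. Then $G$ is tight if and only if $\M^*$ is the unique minimal element of $(\mathcal C_G,<_G)$. In that case one may take $\M_0=\M^*$.
\end{corollary}

\section*{Conclusion}

The minimal representation theorem follows from one inclusion between convex hulls and a distinction of two cases. No limit of representations is taken, and no topology on the distributions of the proportions is needed. This is convenient for log-ratio coordinates: they are unbounded near the boundary of $S^m$, so continuity of their covariance would require a separate justification.

The compactness argument of \citep[Proposition~7]{PGM} keeps its role when 3P fails, since there is then no candidate to start from; we neither use nor reprove that separate existence statement. When 3P holds, Corollary~\ref{cor:converse} shows that checking tightness is the same problem as checking that $\M^*$ is the unique optimum. It would therefore be useful to have explicit conditions on the distribution of the proportions that imply tightness.

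\appendix
\section{Proofs of Section~\ref{sec:ident}}
\label{app:proofs}

\subsection{Partial identifiability}
\label{app:partial}

We first justify the identification of representations with valid hulls. This is the standard uniqueness of barycentric coordinates, and the part concerning $\phi_G$ is also \citep[Proposition~3]{PGM}.

\begin{proposition}[A hull determines its representation]
\label{prop:hull}
Let $h\in\mathcal H^m_G$. Then $\M(h)$ is closed and convex, it determines $h$ up to relabelling, and there is exactly one distribution $D=\phi_G(h)$ for which $(h,D)$ represents $G$.
\end{proposition}

\noindent\textbf{Proof of Proposition~\ref{prop:hull}}:
The linear map $L\boldsymbol x=\bigoplus_j x_j\odot h_j$ on $\mathbb R^m$ is continuous and injective, so it restricts to an affine homeomorphism from the compact convex set $S^m$ onto $\M(h)$. Hence $\M(h)$ is compact and convex, and its extreme points are $h_1,\dots,h_m$. Since $G\in\M(h)$ almost surely, $G\stackrel{d}{=}L\boldsymbol p$ holds if and only if $\boldsymbol p\stackrel{d}{=}L^{-1}G$.
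\qed

\subsection{The minimal element}
\label{app:minimal}

\noindent\textbf{Proof of Theorem~\ref{thm:main}}:
The complement of a valid hull is open and has probability zero under the law of $G$, so by 3P it contains no $h^*_j$. By convexity, every valid hull therefore contains $\M^*$. In particular $\M^*\subseteq\M_0$, and so
\[
\tau(\M_0)\le\tau(\M^*),
\]
trivially if the two hulls coincide and by (T2) if they do not. Now let $\M\neq\M^*$ be a valid hull.
\begin{itemize}
\item If $\M\subseteq\M_0$, then $\M^*\subsetneq\M\subseteq\M_0$, and (T2) gives $\tau(\M)<\tau(\M^*)$.
\item If $\M\not\subseteq\M_0$, then (T1) gives $\tau(\M)<\tau(\M_0)\le\tau(\M^*)$.
\end{itemize}
This proves \eqref{eq:main}. Thus $\M^*$ is the unique maximiser of $\tau$ among valid hulls and, by Proposition~\ref{prop:hull}, the class of $(h^*,\phi_G(h^*))$ is the unique minimal element of $\mathcal C_G$.
\qed

\medskip
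\noindent\textbf{Proof of Corollary~\ref{cor:converse}}:
One direction is Theorem~\ref{thm:main}. For the other, suppose that $\M^*$ is the unique maximiser of $\tau$, and put $\M_0=\M^*$. Then $\tau(\M)\ge\tau(\M_0)$ forces $\M=\M_0$, which gives (T1). Condition (T2) holds vacuously because, as shown above from 3P alone, every valid hull contains $\M^*$.
\qed

\end{document}
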